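# A Short Convergence Proof for an Extragradient Projection Method for Strongly Quasiconvex Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Lara, Marcavillaca and Yen for their extragradient projection method. The setting is an equilibrium problem on a closed convex subset of $\mathbb{R}^n$ whose bifunction is continuous, pseudomonotone and strongly quasiconvex in its second argument. We assume that the selected strong subgradients are bounded, that the proximal parameters stay away from zero, and that the step sizes tend to zero and have infinite sum. These conditions follow from the original ones. For every nonterminating run, we show that the iterates, the proximal points and the line-search points all converge to the unique solution. Existence and uniqueness of the solution are obtained within the proof, without quoting any fixed point, KKM or coercivity theorem.

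**Keywords:** Equilibrium problems; Strong quasiconvexity; Extragradient methods; Strong subdifferential; Minty problem

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems (see [2, 4]). Given a nonempty closed convex set $K\subseteq\mathbb{R}^n$ and a bifunction $f:K\times K\to\mathbb{R}$ vanishing on the diagonal, the task is to

$$\text{find } \overline{x}\in K:\quad f(\overline{x},y)\ge 0,\quad \forall\, y\in K. \tag{EP}$$

Several algorithms are available when $f(x,\cdot)$ is strongly quasiconvex rather than convex; see the survey [5]. The proximal point method of Iusem and Lara [7] needs a Lipschitz-type condition on $f$. Yen and Muu [16] avoided this condition with a line search, but their convergence theorem assumes that the Minty problem is solvable and that the proximal points are bounded. Lara, Marcavillaca and Yen [12] combined this line search with the strong subdifferential of [8]. Their main result, [12, Theorem 3.1], gives convergence to the unique solution for continuous pseudomonotone bifunctions, under a bound on the strong subdifferentials and conditions on the parameters.

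We know of no proof of that theorem other than the one in [12]. It combines a recursion for the distance to the solution with three imported results:

- existence and uniqueness of the solution [7, Proposition 3.1];
- a Minty-type lemma [16, Lemma 1];
- a link between proximal points and strong subgradients [8, Proposition 36].

Convergence of the two auxiliary sequences takes two further propositions. More recently, Després and Pischke [3] gave elementary convergence proofs in Hadamard spaces, but for the methods of [7] and under a Lipschitz-type condition. Their existence proof goes through supercoercivity, a KKM lemma and a localization to balls.

In this paper, we prove the whole of [12, Theorem 3.1] from the definitions, together with the convergence of the auxiliary sequences. The proof is organized around one observation. The sublevel set at which the $k$-th subgradient is taken contains the proximal point and every Minty solution, and it lies in a ball of fixed radius about the current iterate. Hence the inequality which drives the recursion also bounds the proximal points and supplies the compactness needed for existence. Uniqueness holds because a sequence has only one limit. Beyond this we need only two short arguments on line segments.

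The distance recursion is that of [12], and the segment arguments adapt ideas from [6] and [13, 16]. Remarks 3.3 and 3.4 give the comparison and the credits in detail.

## 2 Preliminaries and Basic Definitions

Throughout, $K\subseteq\mathbb{R}^n$ is nonempty, closed and convex. We write $\mathbb{B}(x,r)$ for the closed Euclidean ball, $\operatorname{conv}F$ for the convex hull of $F$, and $]u,w[$ for the open segment between two distinct points. The projection $P_K$ onto $K$ is nonexpansive and satisfies $\langle v-P_K(v),u-P_K(v)\rangle\le0$ for all $v\in\mathbb{R}^n$ and $u\in K$.

Following Polyak [14], we call $h:K\to\mathbb{R}$ *strongly quasiconvex* with modulus $\gamma>0$ if

$$h((1-\lambda)u+\lambda w)\le\max\{h(u),h(w)\}-\lambda(1-\lambda)\frac{\gamma}{2}\|u-w\|^2 \tag{2.1}$$

for all $u,w\in K$ and $\lambda\in[0,1]$. Such a function has convex sublevel sets, so $h\le\max_F h$ on $\operatorname{conv}F$ for every nonempty finite $F\subseteq K$. Moreover,

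$$h(v)<\max\{h(u),h(w)\}\quad\text{whenever } u\ne w \text{ and } v\in\,]u,w[. \tag{2.2}$$

For $\beta>0$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(x)$ of $h$ at $x\in K$, introduced in [8], consists of the vectors $\xi\in\mathbb{R}^n$ such that

$$\max\{h(u),h(x)\}\ge h(x)+\frac{\lambda}{\beta}\langle\xi,u-x\rangle+\frac{\lambda}{2}\Big(\gamma-\frac{\lambda}{\beta}-\lambda\gamma\Big)\|u-x\|^2 \tag{2.3}$$

for all $u\in K$ and $\lambda\in[0,1]$. We need only one property of it, which is [8, Proposition 40].

**Lemma 2.1.** *If $\xi\in\partial^K_{\beta,\gamma}h(x)$, $u\in K$ and $h(u)\le h(x)$, then $\gamma\beta\|x-u\|^2\le2\langle\xi,x-u\rangle$.*

*Proof.* The left side of (2.3) equals $h(x)$. Cancel it, multiply by $2\beta/\lambda$ and let $\lambda\downarrow0$. □

Finally, $f:K\times K\to\mathbb{R}$ is *pseudomonotone* if, for all $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

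## 3 Convergence of the Extragradient Method

Let $S(K,f)$ be the solution set of (EP), and put

$$L(z):=\{u\in K:\ f(z,u)\le0\},\qquad S_d(K,f):=\bigcap_{z\in K}L(z).$$

Thus $S_d(K,f)$ is the solution set of the Minty (dual) problem. The assumptions on $f:K\times K\to\mathbb{R}$ are those of [12], except that continuity is required only on $K\times K$.

- $(A0)$ $f$ vanishes on the diagonal of $K\times K$.
- $(A1)$ $f$ is jointly continuous.
- $(A2)$ $f$ is pseudomonotone.
- $(A3)$ The functions $f(x,\cdot)$, $x\in K$, are strongly quasiconvex with a common modulus $\gamma>0$.

The method under study is the following.

---

**Algorithm 1** ([12, Algorithm 1])

**Step 0.** Fix $x^1\in K$, $\theta,\varepsilon\in\,]0,1[$ and positive sequences $\{\alpha_k\}_k$, $\{\beta_k\}_k$. Set $k=1$.

**Step 1.** Choose
$$y^k\in\operatorname*{argmin}_{y\in K}\Big\{f(x^k,y)+\frac{1}{2\beta_k}\|y-x^k\|^2\Big\}. \tag{3.1}$$

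**Step 2.** Stop if $y^k=x^k$. Otherwise, let $\theta_k$ be the first of $\theta,\theta^2,\dots$ for which $z^k:=(1-\theta_k)x^k+\theta_ky^k$ satisfies
$$f(z^k,x^k)-f(z^k,y^k)\ge\frac{\varepsilon}{2\beta_k}\|y^k-x^k\|^2. \tag{3.2}$$

**Step 3.** Choose $\xi^k\in\partial^K_{\beta_k,\gamma}\big[f(z^k,\cdot)\big](x^k)$ and set $x^{k+1}=P_K(x^k-\alpha_k\xi^k)$.

**Step 4.** Stop if $x^{k+1}=x^k$. Otherwise, increase $k$ by one and return to Step 1.

---

Like [12, Theorem 3.1], our theorem concerns any infinite sequences generated by these rules. That the steps can be executed is a separate statement [12, Remark 3.4 and Proposition 3.1(a)], which we do not use. Finite termination is treated in Remark 3.2.

We begin with the two segment arguments. The first shows that the sets $L(z)$ have the finite intersection property.

**Proposition 3.1.** *Assume $(A0)$–$(A3)$. For every nonempty finite set $F\subseteq K$, some point of $\operatorname{conv}F$ belongs to $\bigcap_{z\in F}L(z)$.*

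*Proof.* We use induction on $|F|$, the case $|F|=1$ being $(A0)$. For $|F|\ge2$, let $w$ minimize the continuous function $\varphi:=\max_{z\in F}f(z,\cdot)$ on the compact set $\operatorname{conv}F$. Suppose that $\varphi(w)>0$.

Since $0=f(w,w)\le\max_{z\in F}f(w,z)$, some $a\in F$ has $f(w,a)\ge0$, and so $f(a,w)\le0$ by $(A2)$. The induction hypothesis gives $p\in\operatorname{conv}F$ with $f(z,p)\le0$ for all $z\in F\setminus\{a\}$. Here $p\neq w$, since otherwise $\varphi(w)\le0$. By (2.2), every $v\in\,]w,p[$ satisfies

$$f(z,v)<\max\{f(z,w),f(z,p)\}\le\varphi(w),\quad\forall\,z\in F\setminus\{a\}.$$

For $v$ close to $w$, continuity also gives $f(a,v)<\varphi(w)$. Then $\varphi(v)<\varphi(w)$, a contradiction. Hence $\varphi(w)\le0$. □

The second shows that a Minty solution solves (EP) with strict inequality.

**Proposition 3.2.** *Assume $(A0)$, $(A1)$ and $(A3)$. If $x^*\in S_d(K,f)$, then $f(x^*,y)>0$ for every $y\in K\setminus\{x^*\}$.*

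*Proof.* Suppose that $f(x^*,y)\le0$, and let $v$ be the midpoint of $x^*$ and $y$. Then $f(x^*,v)<0$ by (2.2) and $(A0)$. By continuity, $f(w,v)<0$ for some $w\in\,]x^*,v[$. Now (2.2) gives $0=f(w,w)<\max\{f(w,x^*),f(w,v)\}\le0$, a contradiction. □

On the parameters and the selected subgradients we impose

$$M:=\sup_k\|\xi^k\|<+\infty,\qquad\beta':=\inf_k\beta_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=+\infty. \tag{C}$$

**Remark 3.1.** In addition to $(A0)$–$(A3)$, [12, Theorem 3.1] assumes:

- $(C1)$ $K\subseteq\operatorname{int}\operatorname{dom}f(x,\cdot)$ for all $x\in K$;
- $(C2)$ a single ball contains all the sets $\partial^K_{\beta_k,\gamma}[f(x,\cdot)](x^k)$ with $x\in K$ and $k\in\mathbb{N}$;
- $(C3)$ $\beta'>0$, $\alpha_k<1/(\gamma\beta')$, $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2<+\infty$.

Condition $(C2)$ with $x=z^k$ gives the first part of (C), and $(C3)$ gives the rest. So the next theorem contains [12, Theorem 3.1], and also [12, Proposition 3.6].

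**Theorem 3.1.** *Let $K\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $f$ satisfy $(A0)$–$(A3)$. Let $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ and $\{\xi^k\}_k$ be infinite sequences generated by Algorithm 1, and assume (C). Then:*

*(a) $S(K,f)=S_d(K,f)=\{x^*\}$ for some $x^*\in K$, and $x^k\to x^*$.*

*(b) $y^k\to x^*$ and $z^k\to x^*$. In particular, $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ are bounded, and*
$$\lim_{k\to\infty}\|z^k-x^*\|=\lim_{k\to\infty}\theta_k\|y^k-x^*\|=0.$$

*Proof.* Put $c:=\gamma\beta'$ and $H_k:=\{u\in K:\ f(z^k,u)\le f(z^k,x^k)\}$. By Lemma 2.1,

$$c\|x^k-u\|^2\le2\langle\xi^k,x^k-u\rangle\le2M\|x^k-u\|,\quad\forall\,u\in H_k. \tag{3.3}$$

The convex set $H_k$ contains $x^k$ and, by (3.2), $y^k$. It therefore contains $z^k$, which means that $f(z^k,x^k)\ge0$. Together with (3.3), this yields

$$\{y^k\}\cup L(z^k)\subseteq H_k\subseteq\mathbb{B}(x^k,2M/c). \tag{3.4}$$

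(a): The closed sets $L(z)$, $z\in K$, have the finite intersection property by Proposition 3.1, and $L(z^1)$ is compact by (3.4). Hence $S_d(K,f)\neq\emptyset$.

Take any $x^*\in S_d(K,f)$ and set $d_k:=\|x^k-x^*\|^2$. Since $x^*\in L(z^k)\subseteq H_k$, the nonexpansiveness of $P_K$ and (3.3) give

$$d_{k+1}\le\|x^k-x^*-\alpha_k\xi^k\|^2\le(1-c\alpha_k)d_k+M^2\alpha_k^2. \tag{3.5}$$

Given $\delta>0$, choose $N$ such that $c\alpha_k\le1$ and $M^2\alpha_k\le c\delta$ for all $k\ge N$. For these $k$, (3.5) implies $d_{k+1}-\delta\le(1-c\alpha_k)(d_k-\delta)$, and so

$$d_{k+1}-\delta\le d_N\prod_{j=N}^k(1-c\alpha_j)\le d_N\exp\Big(-c\sum_{j=N}^k\alpha_j\Big)\longrightarrow0.$$

As $\delta$ is arbitrary, $x^k\to x^*$. Limits are unique, so $S_d(K,f)=\{x^*\}$. Finally, $S(K,f)\subseteq S_d(K,f)$ by $(A2)$, and $x^*\in S(K,f)$ by Proposition 3.2.

(b): The sequence $\{y^k\}_k$ is bounded by (a) and (3.4). Comparing $y^k$ with $x^k$ in (3.1) gives $f(x^k,y^k)\le0$. By $(A1)$, every cluster point $\widehat y\in K$ of $\{y^k\}_k$ satisfies $f(x^*,\widehat y)\le0$, so $\widehat y=x^*$ by Proposition 3.2. Thus $y^k\to x^*$. The remaining claims follow because $z^k=(1-\theta_k)x^k+\theta_ky^k$ with $0<\theta_k<1$. □

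The proof is now complete; none of the following remarks is needed for it.

**Remark 3.2.** Assume $(A0)$–$(A3)$.

(i) *A run that stops has found the unique solution.* Suppose that $y^k=x^k$, and let $y\in K\setminus\{x^k\}$. As in [16, Proposition 1], test (3.1) at $(1-\lambda)x^k+\lambda y$ and use (2.1) to get
$$0\le\max\{0,f(x^k,y)\}-\frac{\lambda}{2}\Big((1-\lambda)\gamma-\frac{\lambda}{\beta_k}\Big)\|y-x^k\|^2.$$
A small $\lambda>0$ gives $f(x^k,y)>0$. Hence $x^k\in S(K,f)\subseteq S_d(K,f)\subseteq\{x^k\}$. The stop in Step 4 never occurs: $x^{k+1}=x^k$ would give $\langle\xi^k,x^k-y^k\rangle\le0$, and then (3.2) and Lemma 2.1 would force $y^k=x^k$.

(ii) *Existence does not depend on having a run of the algorithm.* We took compactness from (3.4) because it was at hand, but every $L(z)$ is bounded. Let $m$ be the minimum of $f(z,\cdot)$ on $K\cap\mathbb{B}(z,1)$. If $u\in L(z)$ and $r:=\|u-z\|>1$, then (2.1) at the point $z+(u-z)/r$ gives $m\le-\frac{\gamma}{2}(r-1)$, which bounds $r$.

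(iii) *Condition $(C2)$ excludes iterates on the boundary of $K$.* Adding to $\xi$ an outer normal to $K$ at $x$ preserves (2.3), so a nonempty strong subdifferential at a boundary point is unbounded. Condition (C) restricts only the selected vectors $\xi^k$.

**Remark 3.3.** The two proofs compare as follows.

| Assertion | In [12] | Here |
|---|---|---|
| Existence | quoted from [7] | Proposition 3.1 and (3.4) |
| Uniqueness | quoted from [7] | uniqueness of limits |
| $S_d(K,f)\subseteq S(K,f)$ | quoted from [16] | Proposition 3.2 |
| Distance recursion | Propositions 3.1(b), 3.3 and 3.4 | (3.3)–(3.5) |
| $\{y^k\}_k$ is bounded | [8, Proposition 36] and $(C2)$ | (3.4) |
| $y^k,z^k\to x^*$ | Propositions 3.5 and 3.6 | Proposition 3.2 again |

The present route also avoids three places where the argument in [12] needs a supplement.

1. The relations $\sum_k\alpha_kd_k<+\infty$ and $\sum_k\alpha_k=+\infty$ alone give only $\liminf_kd_k=0$.
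2. Condition $(C2)$ concerns subdifferentials at $x^k$, but it is applied at $y^k$.
3. The existence of $\lim_k\|z^k-x^*\|$ is obtained only through [12, Proposition 3.6], whose last step requires a cluster point of $\{\theta_k\}_k$ to be nonzero.

**Remark 3.4.** The individual devices used above are known; our contribution is their combination through (3.4) and Proposition 3.2.

(i) Inequality (3.5) is [12, Proposition 3.4]. Versions for minimization appear in [9, 11]. The way we pass from it to $d_k\to0$ is classical (see [15, Section 2.2]), and the step size rule in (C) was used for quasiconvex minimization in [10].

(ii) Proposition 3.1 is an instance of the KKM principle for convex sets, which is known not to require Brouwer's theorem [1, 6]. The idea of minimizing a maximum and moving towards a point supplied by induction comes from the elementary approach of Granas and Lassonde [6]. Thanks to (2.2), it applies directly to the functions $f(z,\cdot)$.

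(iii) Proposition 3.2 joins Minty's segment argument [13], in the form of [16, Lemma 1], to the midpoint argument that is used for uniqueness in [3, Lemma 3.2].

## 4 Conclusions

We derived the convergence theorem of [12], including existence and uniqueness of the solution, from one estimate on a sublevel set and two arguments on segments. Under $(A0)$–$(A3)$ and (C), the iterates, proximal points and line-search points of every infinite run converge to the solution. Square summability of the step sizes and a bound on entire subdifferentials are not needed.

The proof of Theorem 3.1 uses Steps 1 and 2 only through the inequalities $f(x^k,y^k)\le0$ and $f(z^k,y^k)\le f(z^k,x^k)$, with $y^k\in K$ and $z^k$ between $x^k$ and $y^k$. It therefore also covers inexact versions of these steps that preserve these properties.
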